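\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\pi_{\mathrm{test}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tW}{\widetilde{W}}

\title{Optimal fusion of logging policies\\ in large Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a target policy can be evaluated from trajectories logged by several known policies, when the Markov decision process has about as many states as there are trajectories. We introduce \emph{Recursively Fused Importance Sampling}, which fuses the logging policies again wherever trajectories meet, and we make it exactly unbiased. For a fixed horizon and diffuse transitions, and given any consistent model of the action values, it attains the local minimax mean squared error with the exact constant. No estimator, biased or not, does better. Fused and marginalized importance sampling can each miss this optimum by a factor exponential in the horizon, and the classical efficiency bound can understate it by such a factor.
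\end{abstract}

\section{Introduction}

A reinforcement learning system changes its policy many times, so its logs mix the trajectories of many policies. Off-policy evaluation uses these logs to estimate the expected reward $J$ of a new policy $\pt$ without deploying it.

\emph{Basic Importance Sampling} (BIS) corrects each trajectory for the policy that produced it. \emph{Fused Importance Sampling} (FIS, \cite{veach,peshkin}) corrects it for the mixture of all the logging policies. Agarwal et al.~\cite{agarwal} and Nedelec, Le Roux and Perchet~\cite{nedelec} proved that FIS dominates BIS. The latter also studied how weights should depend on the number of times an action was sampled, comparing importance sampling with the \emph{Empirical Average} (EA). They left open whether accepting some bias gives a better estimator for multiple policies. Their theory treats a whole trajectory as one action, and this one-step problem is now well understood~\cite{ksu,ma,huh}. Their experiments, however, take place in Markov decision processes (MDPs), where trajectories of different policies pass through common states.

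For MDPs, two extreme cases are understood. If trajectories with different histories never meet, doubly robust importance sampling is efficient~\cite{jiang,ku}. If every state is visited many times, trajectory ratios can be replaced by ratios of occupancies. This is what \emph{Marginalized Importance Sampling} (MIS, \cite{xie}) does, and EA then attains the Cram\'er--Rao bound~\cite{yin}. Both guarantees require at least of order $\log N$ expected visits to each state, where $N$ is the number of trajectories. The same bound is attained when the occupancy ratios and the action values can be estimated at fourth-root rates~\cite{ku}. Methods based on occupancy ratios handle several policies by pooling their occupancies~\cite{chen}.

We treat the case in between, where each state is visited a bounded number of times on average. Trajectories meet often, but neither the occupancy of a state nor the mix of policies that reach it can be learned. Section~\ref{sec:weights} defines new weights for this case and makes them exactly unbiased. Section~\ref{sec:optimal} shows that they are optimal among all estimators. In this regime the question of~\cite{nedelec} therefore has a complete first-order answer: FIS can be improved, sometimes exponentially, and bias brings no further gain.

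Several ingredients come from earlier work. Conditioning importance weights to reduce their variance is studied in~\cite{liu,rowland}. Our recursion is a form of belief propagation~\cite{pearl}, and with one logging policy it gives the weights of~\cite{xie}. Removing bias with $U$-statistics is in the spirit of~\cite{robins}. The lower bound uses higher derivatives of the likelihood, as in~\cite{bhatt}, and turns a signed measure into two priors, as in~\cite{lepski,pw}.

We use the following notation. The states form disjoint finite layers $\cS_1,\dots,\cS_H$, and the action set is finite. An MDP $M$ is a kernel $K(dr,s'\mid s,a)$ that draws a reward in $[0,1]$ and a state of the next layer. Its marginal on the next state is $P$. The initial state is drawn at step $0$ from a dummy point $s_0$ with one action and no reward, and step $H$ leads to a terminal point. These two points are not counted as states. The data are $N$ independent trajectories $(s_{h,i},a_{h,i},r_{h,i})_h$. Trajectory $i$ follows a known Markov policy $\pi_i$ fixed in advance. We write $k(s)$ for the number of visits to $s$, and $\cF_h$ for all the data up to and including the actions of step $h$.

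A \emph{path} $\tau=(s_1,a_1,s_2,\dots)$ ends with either a state or an action. For a policy $\rho$, let $\rho(\tau)$ be the product of the probabilities of its actions. Let $P(\tau)$ be the product of the probabilities of its transitions, step $0$ included, and put
\[
\bar\pi(\tau)=\frac1N\sum_{i=1}^N\pi_i(\tau).
\]
The law of a uniformly chosen logged trajectory is $\bar{\mathbb P}_M$, with occupancies $d(s)$ and $d(s,a)$. The Markov policy $\pt$ has value $J=J(M)$, occupancies $d_{\rm test}$, and value functions $Q$ and $V$. For $0\le h\le H$ we set
\[
\Delta_{h,i}=r_{h,i}+V(s_{h+1,i})-Q(s_{h,i},a_{h,i}),\qquad\text{so that }\Delta_{0,i}=V(s_{1,i})-J.
\]

\section{Trajectories collected with multiple policies}\label{sec:weights}

We assume that $N>B^2$ and that the policies jointly cover all paths:
\begin{itemize}
\item[(A1)] $\bar\pi(\tau)\ge 1/B$ for every path $\tau$.
\end{itemize}
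The policies may all be different, and each of them may be deterministic.

Let $q$ be a model of $Q$ that does not depend on the data, and let $v(s)=\sum_a\pt(a|s)q(s,a)$, with $v=0$ at the terminal point. Weights $w_{h,i}$, with $w_{0,i}=1$, define the doubly robust estimator~\cite{jiang}
\[
\widehat J(w,q)=\frac1N\sum_{i=1}^N\Big[v(s_{1,i})+\sum_{h=1}^Hw_{h,i}\big(r_{h,i}+v(s_{h+1,i})-q(s_{h,i},a_{h,i})\big)\Big].
\]
The choice $q=0$ gives the usual per-decision estimators. If $\tau$ is the path of trajectory $i$ up to its step-$h$ pair $(s,a)$, the traditional weights are
\[
w^{\rm BIS}_{h,i}=\frac{\pt(\tau)}{\pi_i(\tau)},\qquad
w^{\rm FIS}_{h,i}=\frac{\pt(\tau)}{\bar\pi(\tau)},\qquad
w^{\rm MIS}_{h,i}=\frac{\pt(a|s)}{\pi_i(a|s)}\,\frac1{k(s)}\sum_{j:\,s_{h,j}=s}w^{\rm MIS}_{h-1,j}.
\]
We call weights \emph{valid} if $w_{h,i}$ is $\cF_h$-measurable and, for every MDP, every $h$ and every $f$,
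\begin{equation}\label{eq:valid}
\E\sum_iw_{h,i}f(s_{h,i},a_{h,i})=N\sum_{s\in\cS_h,\,a}d_{\rm test}(s,a)f(s,a).
\end{equation}
The FIS weights are valid. By induction on $h$, so are those of BIS and MIS when every $\pi_i$ has full support. With $e=Q-q$ and $\bar e=V-v$, we have
\begin{equation}\label{eq:dec}
N\big(\widehat J(w,q)-J\big)=\sum_{h=0}^H\sum_iw_{h,i}\Delta_{h,i}
+\sum_{h=1}^H\sum_i\big[w_{h,i}\,e(s_{h,i},a_{h,i})-w_{h-1,i}\,\bar e(s_{h,i})\big].
\end{equation}
For valid weights both sums have mean zero, so the estimator is unbiased whatever the model. The first sum is the intrinsic noise, and its terms are orthogonal. The second vanishes when $q=Q$.

\subsection{Recursively fused weights}

We estimate the occupancy of the target and of every logging policy at the same time, and fuse at each state according to these estimates. For every Markov policy $\rho$, set $W^\rho_{0,i}=1$. For $(s,a)=(s_{h,i},a_{h,i})$, define
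\begin{equation}\label{eq:rec}
D_\rho(s)=\sum_{j:\,s_{h,j}=s}W^\rho_{h-1,j},\qquad
W^\rho_{h,i}=\frac{D_\rho(s)\,\rho(a|s)}{\frac1N\sum_{j=1}^ND_{\pi_j}(s)\,\pi_j(a|s)}.
\end{equation}
We write $W=W^{\pt}$. With $L$ distinct logging policies this takes $O(NHL)$ operations. A trajectory that meets no other receives its FIS weight.

By induction, $D_\rho(s)=\sum_\tau u(\tau)\rho(\tau)$, where $\tau$ ranges over the paths ending at $s$, the coefficients $u(\tau)\ge0$ do not depend on $\rho$, and $\sum_\tau u(\tau)\bar\pi(\tau)=k(s)$. The denominator in~\eqref{eq:rec} is $\sum_\tau u(\tau)\bar\pi(\tau,a)$. Hence (A1) gives
\begin{equation}\label{eq:bounded}
0\le W^\rho_{h,i}\le B,\qquad \frac{k(s)}B\le\frac1N\sum_jD_{\pi_j}(s)\pi_j(a|s)\le k(s).
\end{equation}

When trajectories meet, the same transitions can be assembled into trajectories in several ways, and the MDP gives all of them the same probability. We now show that~\eqref{eq:rec} fuses over these ways as well as over the policies.

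Fix $h\ge1$. A path \emph{leaves} a state if it contains an action taken there. A \emph{bundle} is a list $\Gamma=(\tau_0,\dots,\tau_n)$ of paths such that:
\begin{itemize}
\item $\tau_0$ ends with an action of step $h$, and the other members end with a state;
\item no state is left by two members;
\item for $j\ge1$, the last state of $\tau_j$ is left by another member, called its \emph{parent}.
\end{itemize}
Parents are longer than their children, so the members form a tree rooted at $\tau_0$. A \emph{leaf} is a childless member other than $\tau_0$. The \emph{shape} of $\Gamma$ is the multiset of its transitions, step $0$ included, together with the last pair of $\tau_0$. The shape determines $n$, the set of visited states, and $\prod_jP(\tau_j)$. Define
\begin{equation}\label{eq:F}
F_0(\Gamma)=\frac{\pt(\tau_0)}{\bar\pi(\tau_0)},\qquad
F(\Gamma)=\frac{\sum_{\Gamma'}F_0(\Gamma')\prod_{j=0}^n\bar\pi(\tau'_j)}{\sum_{\Gamma'}\prod_{j=0}^n\bar\pi(\tau'_j)},
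\end{equation}
where $\Gamma'$ ranges over the bundles with the same shape as $\Gamma$.

A bundle \emph{observed at} $(h,i)$ consists of trajectory $i$ up to $a_{h,i}$, taken as $\tau_0$, and of an unordered set of other trajectories, each cut at some state, that together form a bundle. The \emph{ancestor graph} of $(h,i)$ consists of the logged transitions from which $s_{h,i}$ can be reached along logged transitions. Transitions of different trajectories are counted separately. We call this graph a \emph{tree} if no state has two outgoing transitions in it.

\begin{lemma}[The recursion fuses over bundles]\label{lem:tree}
Suppose that the ancestor graph of $(h,i)$ is a tree. Then there is a bundle $\Gamma^*$ such that the bundles observed at $(h,i)$ are exactly its subfamilies that contain $\tau_0$ and are closed under taking parents. Moreover, $W_{h,i}=F(\Gamma^*)$.
\end{lemma}

\begin{proof}
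Cut every other trajectory that meets the ancestor graph at its last state in that graph. With $\tau_0$, these paths form a bundle $\Gamma^*$. In any observed bundle, a member $\tau_j$ with $j\ge1$ ends either at $s_{h,i}$ or at a state that another trajectory leaves inside the ancestor graph. So $\tau_j$ cannot be prolonged inside this graph, and it belongs to $\Gamma^*$. This proves the first claim.

A bundle with the shape of $\Gamma^*$ is obtained by choosing, at each state, which incoming transition is continued, and then ordering the paths. Up to a common factor, the sums in~\eqref{eq:F} are sums over these choices. Make the choices at a state $s$ and at its ancestors. Multiply $\rho$ of the path continued at $s$, taken up to $s$, by $\bar\pi$ of all the paths that have ended. Let $Z_\rho(s)$ be the sum of this product over the choices, with $Z_\rho(s_0)=1$. If the transitions entering $s$ start from the pairs $(x_l,a_l)$, then
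\[
Z_\rho(s)=\sum_lZ_\rho(x_l)\rho(a_l|x_l)\prod_{l'\ne l}\bar Z_{l'},\qquad
\bar Z_l=\frac1N\sum_jZ_{\pi_j}(x_l)\pi_j(a_l|x_l).
\]
By induction $Z_\rho(s)=D_\rho(s)\prod_l\bar Z_l$, and the last factor does not depend on $\rho$. At $s=s_{h,i}$, the ratio~\eqref{eq:F} is therefore the ratio~\eqref{eq:rec}.
\end{proof}

\subsection{An exactly unbiased version}

Ancestor graphs can contain cycles. Even rare cycles matter, because the bias must be small compared with $N^{-1/2}$. We remove their effect by inclusion--exclusion. Let $n_*=\lfloor N^{1/4}\rfloor$. For a function $G$ of bundles that is symmetric in $\tau_1,\dots,\tau_n$, define
\[
[G]_{h,i}=\sum_{\substack{\Gamma\text{ observed at }(h,i)\\ n\le n_*}}\chi(\Gamma)\sum_{A\subseteq\,\mathrm{leaves}(\Gamma)}(-1)^{|A|}G(\Gamma\setminus A),
\qquad
\chi(\Gamma)=\frac{\prod_{j=0}^nN\bar\pi(\tau_j)}{\sum_{i_0,\dots,i_n\text{ distinct}}\prod_{j=0}^n\pi_{i_j}(\tau_j)}.
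\]
The denominator of $\chi$ is at least $\prod_j(N\bar\pi(\tau_j)-j)$, so $1\le\chi\le1+O(N^{-1/2})$. We set $\tW_{h,i}=[F]_{h,i}$ and call $\widehat J(\tW,q)$ the \emph{Recursively Fused Importance Sampling} estimator (RFIS).

\begin{lemma}[RFIS is unbiased]\label{lem:unbiased}
If $G$ depends only on the shape, then $\E\sum_i[FG]_{h,i}=\E\sum_i[F_0G]_{h,i}$ in every MDP. In particular, the weights $\tW$ are valid.
\end{lemma}

\begin{proof}
Put $m(\tau)=NP(\tau)\bar\pi(\tau)$. By independence of the trajectories and the definition of $\chi$, any symmetric $G'$ satisfies
\[
\E\sum_i[G']_{h,i}=\sum_{n\le n_*}\frac1{n!}\sum_{\Gamma=(\tau_0,\dots,\tau_n)}\prod_{j=0}^nm(\tau_j)\sum_{A\subseteq\,\mathrm{leaves}(\Gamma)}(-1)^{|A|}G'(\Gamma\setminus A).
\]
Group the terms according to the remaining bundle $\Gamma\setminus A$. The expression becomes
\[
\sum_{n\le n_*}\frac1{n!}\sum_{\Gamma=(\tau_0,\dots,\tau_n)}G'(\Gamma)\,\Phi(\Gamma)\prod_{j=0}^nm(\tau_j),\qquad
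\Phi(\Gamma)=\sum_{t\le n_*-n}\frac{(-1)^t}{t!}\sum_{\tau'_1,\dots,\tau'_t}\prod_{l=1}^tm(\tau'_l).
\]
Here the paths $\tau'_l$ end at states of $\Gamma$, and the sets of states that they leave are disjoint from each other and from the states of $\Gamma$. Thus $\Phi$ depends only on the shape, as does $\prod_jP(\tau_j)$. By~\eqref{eq:F}, each shape contributes the same amount for $G'=FG$ and for $G'=F_0G$.

Finally, $F_0$ depends only on $\tau_0$, so its alternating sum vanishes when $n\ge1$. Hence $[F_0]=w^{\rm FIS}$. Taking for $G$ a function of the last pair of $\tau_0$ gives~\eqref{eq:valid}.
\end{proof}

The correction is small: under the assumptions of the next section, $\tW-W$ tends to zero in mean square (Lemma~\ref{lem:local}).

\section{The optimal estimator}\label{sec:optimal}

\subsection{The exact local minimax risk}

Fix $H$, $B$ and $\beta\in(0,1/2)$. The states, the policies and a reference MDP $M_0$ may all depend on $N$. Quantities computed in $M_0$ carry the index $0$. In addition to (A1), we assume:
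\begin{itemize}
\item[(A2)] $1/B\le Nd_0(s)\le B$ for every state $s$;
\item[(A3)] $P_0(y|s,a)\le N^{-1/B}$ for every state $y$ and every pair $(s,a)$.
\end{itemize}
Assumption (A2) makes the number of states proportional to $N$. Assumption (A3) says that transitions are diffuse, and it requires no mixing. The rewards are arbitrary. Define
\[
\cB_N=\big\{M:\ d(s)\le2d_0(s)\text{ for all }s,\quad \mathrm{TV}(\bar{\mathbb P}_M,\bar{\mathbb P}_{M_0})\le N^{-\beta}\big\}.
\]
The intrinsic variance of weights $w$, the multi-step counterpart of $V_{\rm int}$ in~\cite{nedelec}, is
\[
\cV(w)=\frac1N\sum_{h=0}^H\sum_{i=1}^N\E_0\big[w_{h,i}^2(\Delta^0_{h,i})^2\big].
\]
We put $\cV^*=\cV(W)$, where $W$ is given by~\eqref{eq:rec}.

\begin{theorem}[RFIS is optimal]\label{thm:main}
Assume (A1)--(A3), and let $N\to\infty$.
\begin{itemize}
\item[(i)] Let $q$ take values in $[0,H]$, and let $\mathrm{err}(q)^2=\sum_{s,a}d_0(s,a)(q-Q_0)^2(s,a)$. For a constant $C=C(H,B)$,
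\[
\sup_{M\in\cB_N}N\,\E_M\big(\widehat J(\tW,q)-J(M)\big)^2\le\cV^*+C\,\mathrm{err}(q)+o(1).
\]
\item[(ii)] With the infimum taken over all estimators,
\[
\inf_{\widehat J}\sup_{M\in\cB_N}N\,\E_M\big(\widehat J-J(M)\big)^2=\cV^*+o(1).
\]
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:local}--\ref{app:lower}. RFIS is optimal as soon as $\mathrm{err}(q)\to0$, at any rate. Its competitors in (ii) may be biased and nonlinear. They may know $M_0$, and they may use the identity of the policy behind each trajectory, which RFIS ignores. The answer is the same for every $\beta<1/2$, so it holds arbitrarily close to the classical radius $N^{-1/2}$.

The lower bound rests on the following idea. We build a differential operator $\cD$ in the kernel whose action on the likelihood nearly reproduces the error of RFIS. By the Cauchy--Schwarz inequality, an estimator with smaller risk must have a bias that moves in a fixed direction under $\cD$. We then write $\cD$ as the difference of two random perturbations, each involving a bounded number of states. Many such perturbations fit in $\cB_N$, and their effects on the bias add up until the bias alone exceeds the assumed risk.

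\subsection{Suboptimality of traditional estimators and bounds}

Let $\mu_{h,i}$ be the ratio $d_{\rm test}(s,a)/d(s,a)$ of $M_0$, evaluated at $(s_{h,i},a_{h,i})$. Then $\cV(\mu)$ is the Cram\'er--Rao bound of~\cite{jiang,ku} for the pooled occupancy.

\begin{proposition}[RFIS dominates FIS]\label{prop:gap}
Under (A1)--(A3),
\[
\cV(w^{\rm FIS})=\cV^*+\cV(w^{\rm FIS}-W)+o(1),\qquad
\cV^*=\cV(\mu)+\cV(W-\mu)+o(1).
\]
If $\pi_i(a|s)\ge1/B$ for all $i,s,a$, then $\cV(w^{\rm BIS})$ and $\cV(w^{\rm MIS})$ are also at least $\cV^*-o(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The first gap is what FIS loses by ignoring that trajectories meet. The second is the part of the classical bound that no estimator can reach.

\subsection{Example with two behavior policies}\label{sec:example}

Let $H$ be even. Each layer has $S$ states, with $N/S\to\lambda\in(0,\infty)$, and all transitions are uniform. The only reward is a fair coin at step $H$, so $Q_0=1/2$. There are two actions. Half of the trajectories follow $\pi_+$, which plays the first action with probability $x\in(1/2,1)$ in every state. The other half follow $\pi_-$, which plays it with probability $1-x$. Put $\theta=(4x(1-x))^{-1/2}>1$. Appendix~\ref{app:example} proves the following bounds, up to terms that vanish as $N\to\infty$ with $H$ fixed.

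\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Target & Visits per state & Optimal risk & Comparison\\ \hline
uniform & $\lambda\ge2\theta^2$ & $\cV^*\le\theta^2/2$ & $\cV(w^{\rm FIS})\ge\frac{\theta^H}{4(H+1)}$\\ \hline
$\pi_+$ & $\lambda<\log\theta$ & $\cV^*\le1$ & $\cV(w^{\rm MIS})\ge\frac18(\theta e^{-\lambda})^H$\\ \hline
uniform & $\lambda<\log\theta$ & $\cV^*\ge\frac{(\theta e^{-\lambda})^H}{4(H+1)}$ & $\cV(\mu)=\frac14$\\ \hline
\end{tabular}
\end{center}

The first two rows show that FIS and MIS can each be exponentially worse than RFIS. In the third row, the pooled state-action occupancy is exactly that of the target. A single logging policy with this occupancy would make the problem on-policy. With two policies, every estimator suffers a risk exponential in the horizon. In a large MDP, the pooled occupancy therefore does not determine how informative the logs are.

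\section{Conclusion}

When states are about as numerous as trajectories, logging policies should be fused at every state, with occupancies estimated by the same recursion as that of the target. The resulting estimator can be made exactly unbiased, and no trade of bias for variance improves on it at first order.

Our results are asymptotic at a fixed horizon, and our bounds on the remainder terms grow quickly with $H$. Attaining $\cV^*$ requires a consistent model of $Q$, although unbiasedness and the lower bound do not. We have not identified the optimal weights for nearly deterministic transitions, or for logging policies chosen from earlier trajectories.

\appendix

\section{Proof: Locality of the weights}\label{app:local}

In the appendices $N$ is large, $M\in\cB_N$, and $\eta=N^{-1/B}$. Constants $C$ may depend on $H$, $B$, $\beta$ and on parameters fixed in the context. They never depend on $N$, on $M$ or on the policies, and $o(1)$ terms are uniform in the same sense. For an array $Z$ indexed by trajectories, states or state-action pairs, we write $\|Z\|_p^p=\frac1N\sum\E|Z|^p$, the sum running over the indices.

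By (A1), every policy satisfies $\rho(\tau)\le B\bar\pi(\tau)$. Also $d(s,a)\ge d(s)/B$, and there are at most $B$ actions. With (A2), each layer has at most $BN$ states, each trajectory visits a given state with probability at most $2B^2/N$, and
\begin{equation}\label{eq:column}
\sum_{s,a}P_0(y|s,a)\le B^3\quad\text{for every state }y.
\end{equation}

Join two trajectories when they share a state. The \emph{neighborhood} of $i$ is the indexed family of trajectories within distance $H$ of $i$. Let $n_i$ be the number of trajectories within distance $2H$. An array $(Y_i)$ is \emph{local} if $Y_i$ is a function of the neighborhood of $i$, bounded in absolute value by $C$ to the power of the size of that neighborhood. Products of a bounded number of weights $W^\rho_{h,i}$ are local. So is $[G]_{h,i}$ for bounded $G$, since a neighborhood of size $n$ contains at most $(H+1)^n$ observed bundles.

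\begin{lemma}\label{lem:local}
\begin{itemize}
\item[(a)] For each fixed $x\ge1$, $\E[x^{n_i}\mid\text{trajectory }i]\le C$.
\item[(b)] If $Y$ is local and $\xi_i$ is a function of trajectory $i$, then $\mathrm{Var}(\sum_i\xi_iY_i)\le C\sum_i\E\xi_i^2$.
\item[(c)] The data under $M$ and $M_0$ can be coupled so that the expected number of indices whose neighborhoods differ is $o(N)$.
\item[(d)] The expected number of ancestor graphs that are not trees is $o(N)$. For bounded $G$ and fixed $p$, $\|[G]_{h,\cdot}-G(\Gamma^*)\one_{\rm tree}\|_p=o(1)$. In particular, $\|\tW_h-W_h\|_p=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $n_i>n$, the graph contains a tree rooted at $i$ with $n$ other vertices and depth at most $2H$. Removing leaves one at a time shows that a given tree is present with conditional probability at most $(C/N)^n$. The exponential generating function of such trees is $f_{2H}$, where $f_0=1$ and $f_{t+1}(z)=\exp(zf_t(z))$. Therefore $\sum_nx^n\mathbb P(n_i>n\mid\text{trajectory }i)\le f_{2H}(Cx)<\infty$.

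(b) The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\mathrm{Var}(\Sigma)\le\sum_j\E(\Sigma-\Sigma_j)^2$ whenever $\Sigma_j$ does not depend on the $j$th independent input. Take $\Sigma=\sum_i\xi_iY_i$, and let $\Sigma_j$ be the same sum computed after deleting trajectory $j$. Then $|\Sigma-\Sigma_j|\le2\sum_i|\xi_i|C^{n_i}$, where $i$ ranges over the neighborhood of $j$. For each such $i$, this neighborhood has size at most $n_i$, and $i$ lies in at most $n_i$ neighborhoods. By Cauchy--Schwarz, the variance is at most $4\sum_i\E[\xi_i^2n_i^2C^{2n_i}]$. Apply (a).

(c) Couple the trajectories independently, each pair differing with probability at most $BN^{-\beta}$. A differing trajectory $j$ affects at most $n_j+n_j^0$ neighborhoods. Cauchy--Schwarz and (a) give the bound $CN^{1-\beta/2}$.

(d) By (c), it suffices to prove the first claim under $M_0$. If an ancestor graph is not a tree, two of its directed routes separate at a state and then meet again, for the first time at some step $t+1$. Their last transitions belong to trajectories $j\ne j'$ that are within distance $2H$ in the graph built from the steps up to $t$. Given $\cF_t$, such a pair meets with probability at most $\eta$. So the expected number of such $j$ is at most $C\eta N$. Each affects at most $Hn_j$ ancestor graphs, and Cauchy--Schwarz gives the bound $C\sqrt\eta\,N$.

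Now suppose that the ancestor graph is a tree and that $n_i\le n_*$. Replacing $\chi$ by $1$ changes $[G]_{h,i}$ by at most $C^{n_i}N^{-1/2}$. By Lemma~\ref{lem:tree}, the coefficient of $G(\Gamma')$ is then $\sum_A(-1)^{|A|}$, where $A$ ranges over the sets of members of $\Gamma^*\setminus\Gamma'$ whose parents lie in $\Gamma'$. This equals $1$ if $\Gamma'=\Gamma^*$ and $0$ otherwise. The remaining indices are $o(N)$ in expectation, and (a) with Cauchy--Schwarz bounds their contribution.
\end{proof}

\section{Proof: RFIS attains $\cV^*$ and dominates FIS}\label{app:upper}

Consider the trajectory law that follows the mixture up to $a_h$ and $\pt$ afterwards. Its versions under $M$ and $M_0$ are within $BN^{-\beta}$ in total variation. Under these two laws, $Q$ and $Q_0$ are the conditional means of the remaining reward given $(s_h,a_h)$. Hence
\[
\sum_{s\in\cS_h,\,a}d\,|Q-Q_0|\le\sum|dQ-d_0Q_0|+\sum|d-d_0|\,Q_0\le4HBN^{-\beta}.
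\]
Since $d(s)\pt(a|s)\le Bd(s,a)$, a similar bound holds for $V-V_0$. All these functions are bounded, so
\begin{equation}\label{eq:delta}
\|\Delta_h-\Delta_h^0\|_p=o(1)\quad\text{for every fixed }p.
\end{equation}

Let $w$ be any valid local weights. By orthogonality, \eqref{eq:delta} and Lemma~\ref{lem:local}(a) and (c), the first sum in~\eqref{eq:dec} satisfies
\begin{equation}\label{eq:main}
\E_M\Big(\sum_{h,i}w_{h,i}\Delta_{h,i}\Big)^2=\sum_{h,i}\E_M\big[w_{h,i}^2\Delta_{h,i}^2\big]=N\big(\cV(w)+o(1)\big).
\end{equation}
The second sum has mean zero. By Lemma~\ref{lem:local}(b), its variance is at most
\[
CN\sum_{s,a}d(s,a)e(s,a)^2\le CN\big(\mathrm{err}(q)^2+o(1)\big).
\]
Both $\cV(w)$ and $\mathrm{err}(q)$ are bounded, so the triangle inequality gives
\begin{equation}\label{eq:upper}
\sup_{M\in\cB_N}N\,\E_M\big(\widehat J(w,q)-J\big)^2\le\cV(w)+C\,\mathrm{err}(q)+o(1).
\end{equation}
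By Lemma~\ref{lem:local}(d), $\cV(\tW)=\cV^*+o(1)$. This proves Theorem~\ref{thm:main}(i), and $q=Q_0$ gives the upper bound in (ii).

For Proposition~\ref{prop:gap}, let $\sigma^2(s,a)$ be the variance of $\Delta^0$ given $(s,a)$ under $M_0$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $\cV$. Lemma~\ref{lem:unbiased} with $G=F\sigma^2$, together with Lemma~\ref{lem:local}(d), gives $\langle W,W\rangle=\langle w^{\rm FIS},W\rangle+o(1)$. Identity~\eqref{eq:valid} for $\tW$ with $f=\mu\sigma^2$ gives $\langle W,\mu\rangle=\langle\mu,\mu\rangle+o(1)$. Expanding the squares proves the two identities. If all $\pi_i\ge1/B$, the BIS and MIS weights are valid and local. The last claim then follows from~\eqref{eq:upper} and the lower bound proved in the next two appendices. \qed

\section{Proof: The error of RFIS is nearly a derivative of the likelihood}\label{app:score}

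Let $\varepsilon=e^{-\sqrt{\log N}}$, and let $\cB_N^+$ be the set of $M\in\cB_N$ with $K\ge(1-\varepsilon)K_0$. In this appendix $M\in\cB_N^+$. Let $\ell_{t,i}$ be the density $dK_0/dK$ at the step-$t$ transition of trajectory $i$. It is at most $1/(1-\varepsilon)$ and has conditional mean one, so $\|\ell_t-1\|_p=o(1)$. For $0\le t<H$ and $y\in\cS_{t+1}$, put
\begin{gather*}
I_{t,i}(y)=\one\{s_{t+1,i}=y\},\qquad P_{t,i}(y)=P_0(y|s_{t,i},a_{t,i}),\\
b_{t,i}=(I_{t,i}-P_{t,i})\,\ell_{t,i},\qquad \omega_{t,i}=I_{t,i}+P_{t,i},\qquad \Omega(y)=\sum_i\omega_{t,i}(y).
\end{gather*}
We have $|b|\le2\omega$, $\sum_y\omega_{t,i}(y)=2$ and $k(y)\le\Omega(y)$. The variable $\Omega(y)$ is a sum of independent terms in $[0,2]$. Its mean is bounded, by (A2) and~\eqref{eq:column}, so each of its exponential moments is bounded. H\"older's inequality gives $(\sum_i\omega_i|Z_i|)^p\le\Omega^{p-1/2}(\sum_i\omega_i|Z_i|^{2p})^{1/2}$. By Cauchy--Schwarz we obtain
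\begin{equation}\label{eq:holder}
\Big\|\sum_i\omega_{t,i}(\cdot)|Z_i|\Big\|_p\le C\|Z\|_{2p},\qquad
\big\|\big(X(s_{h,i},a_{h,i})\big)_i\big\|_p\le C\|X\|_{2p}\quad(h\ge1).
\end{equation}

\subsection{Approximation by tree polynomials}

Take an abstract rooted tree of depth at most $h$. An \emph{assignment} gives each non-root vertex $v$ a trajectory $i_v$, with siblings receiving different trajectories. Write $t_v=h-\mathrm{depth}(v)$ and $(s_v,a_v)=(s_{t_v,i_v},a_{t_v,i_v})$. The root carries a state $y\in\cS_h$, and $y_v$ denotes the state of the parent of $v$. A \emph{tree polynomial of size $n$} at step $h$ is a sum, over the trees with at most $n$ vertices, of arrays
\begin{equation}\label{eq:poly}
X(y,a)=\sum_{\rm assignments}c\big(y,a,(s_v,a_v)_v\big)\prod_vb_{t_v,i_v}(y_v).
\end{equation}
The coefficients $c$ are deterministic, do not depend on $M$, and satisfy $|c|\le n$. At step $0$, tree polynomials are constants.

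\begin{lemma}\label{lem:approx}
Fix $h$, $n$, $p$ and $\delta>0$. For all policies $\rho_1,\dots,\rho_n$, there is a tree polynomial $X$ of size at most $C$ such that
\[
\Big\|\Big(\prod_{j=1}^nW^{\rho_j}_{h,i}-X(s_{h,i},a_{h,i})\Big)_i\Big\|_p\le\delta\qquad\text{for all }M\in\cB_N^+ .
\]
\end{lemma}

\begin{proof}
The cases $h=0$ and $n=0$ are trivial. Assume the claim at step $h-1$, for all $n,p,\delta$. We omit the index $t=h-1$.

\emph{Removing the denominator.} Let $\bar D_\rho=D_\rho/k\in[0,B]$, set to $0$ when $k=0$. At a visited pair $(y,a)$, the product of the weights equals
\[
x^{-n}\prod_j\rho_j(a|y)\bar D_{\rho_j}(y),\qquad x=\frac1N\sum_l\pi_l(a|y)\bar D_{\pi_l}(y).
\]
By~\eqref{eq:bounded}, $x\in[1/B,1]$. Approximate $x^{-n}$ uniformly on this interval by a polynomial, and expand. The result is a linear combination of products of boundedly many $\bar D$'s. Its coefficients are functions of $(y,a)$ whose suprema have a bounded sum. By~\eqref{eq:holder}, it suffices to approximate each array $\prod_{j=1}^n\bar D_{\rho_j}(y)$, for arbitrary fixed $n$, $p$ and $\delta$.

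\emph{Removing the count.} Expand this product and group equal trajectory indices. We get boundedly many terms $k(y)^{-n}\Sigma(y)$, where
\[
\Sigma(y)=\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{j=1}^mI_{i_j}(y)\,Y_{j,i_j}
\]
and each $Y_j$ is a product of weights of step $h-1$. Newton's formula gives, for $k\ge m$,
\[
k^{-n}=\sum_{l\ge0}c_l\binom{k-m}{l},\qquad |c_l|\le2^l.
\]
Keeping only $l\le l_0$ changes $k^{-n}\Sigma$ by at most $Ck^m3^k\one\{k>l_0\}$. The norm of this error is arbitrarily small when $l_0$ is large. Moreover, $l!\binom{k-m}l\Sigma$ has the same form as $\Sigma$, with $l$ additional factors $Y_j=1$. It therefore suffices to approximate $\Sigma$.

\emph{Centering.} Write $I_i=P_i+(I_i-P_i)$ and expand $\Sigma$. Drop the distinctness constraints that involve an index carrying a factor $P_i$. This costs at most $C\eta(1+\Omega)^m$. These indices then produce separate factors $T_j(y)=\sum_iP_i(y)Y_{j,i}$.

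Let $\vartheta_j(y)=\E_0T_j(y)$, which is bounded. Under $M_0$, Lemma~\ref{lem:local}(b) gives
\[
\sum_y\mathrm{Var}\,T_j(y)\le C\sum_{i,y}\E P_i(y)^2\le C\eta N.
\]
In the coupling of Lemma~\ref{lem:local}(c), the expected sum over $y$ of the absolute changes of $T_j(y)$ is $o(N)$. Hence $\|T_j-\vartheta_j\|_1=o(1)$ under $M$. Since $T_j\le C\Omega$, interpolation gives the same in every fixed norm.

Let $X_j$ approximate $Y_j$ by the induction hypothesis, and consider
\[
\sum_{A\subseteq\{1,\dots,m\}}\ \prod_{j\notin A}\vartheta_j(y)\sum_{(i_j)_{j\in A}\text{ distinct}}\ \prod_{j\in A}b_{i_j}(y)\,X_j(s_{h-1,i_j},a_{h-1,i_j}).
\]
This is a tree polynomial of bounded size. Replace the factors one at a time, and apply H\"older's inequality and~\eqref{eq:holder}. Its distance to $\Sigma$ in $\|\cdot\|_p$ is at most $C\max_j\|X_j-Y_j\|_{2mp}+o(1)$, provided this maximum is at most $1$. Here $X_j$ is evaluated along the trajectories, and $C$ does not depend on the choice of the $X_j$. The distance can therefore be made arbitrarily small.
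\end{proof}

Let $X^\circ$ denote~\eqref{eq:poly} restricted to the assignments in which all vertices of equal depth receive different trajectories.

\begin{lemma}\label{lem:injective}
For a tree polynomial of bounded size and fixed $p$, $\|X-X^\circ\|_p=o(1)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\log^2N$. The event $\max_y\Omega(y)\le\Lambda$ fails with probability smaller than any power of $1/N$. Both arrays are always at most $N^C$, and on this event they are at most $\Lambda^C$. So it suffices to bound the expectation of $\sum_{y,a}|X-X^\circ|$ on this event by $N\varepsilon\Lambda^C$.

An omitted assignment gives the same transition to two vertices of equal depth. The chains from these two vertices to the root merge through two siblings. These carry trajectories $j\ne j'$ at some later step $t$. Bound $|b|$ by $2\omega$. Sum out the vertices outside the two chains, then the common part of the chains and the root. Each vertex costs a factor at most $C\Lambda$. What remains is a bounded number of terms
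\[
\Lambda^C\sum_{j\ne j'}G_t(j,j')\sum_{x\in\cS_{t+1}}\omega_{t,j}(x)\,\omega_{t,j'}(x),
\]
where $G_t(j,j')$ is the total $\omega$-weight of the pairs of chains leading from a common transition to $j$ and $j'$.

The array $G_t$ is $\cF_t$-measurable. On our event, summing forward from the $N$ choices of the common transition gives $\sum_{j,j'}G_t\le N\Lambda^C$. We may thus replace the event by this $\cF_t$-measurable condition. Given $\cF_t$, the sum over $x$ has mean at most $3\eta+\max P\le4\eta+\varepsilon$, because $P\le P_0+\varepsilon$. Since $\eta\le\varepsilon$, the bound follows.
\end{proof}

\subsection{The differential operator}

We use three kinds of \emph{elementary directions} $g$. Each is a function of a transition with reward $r$ and next point $s'$. It vanishes unless the transition starts from the indicated pair, and it has mean zero under $K_0$.
\begin{center}
\begin{tabular}{llll}
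Derivative & Starting pair & Value of $g$ & States touched\\ \hline
$\partial_{y}$ & step $0$ & $\one\{s'=y\}-d_0(y)$ & $y$\\
$\partial_{s,a,y}$ & $(s,a)$ with $P_0(y|s,a)>0$ & $\one\{s'=y\}/P_0(y|s,a)-1$ & $s,y$\\
$\partial_{s,a}$ & $(s,a)$ & $r+V_0(s')-Q_0(s,a)$ & $s$
\end{tabular}
\end{center}
Each derivative is taken along $K+zgK_0$ at $z=0$. For $M\in\cB_N^+$, any sufficiently small real combination of directions defines an MDP. Its likelihood ratio with respect to $M$ is $\prod_{t,i}(1+\ell_{t,i}\sum_jz_jg_j)$, where $g_j$ is evaluated at the transition $(t,i)$.

For a polynomial $\cD$ in these derivatives, call \emph{score} the result $\Psi$ of applying $\cD$ to the likelihood ratio. Then $\cD\,\E_M[f]=\E_M[f\Psi]$ for every bounded statistic $f$. The score of a monomial is the sum, over all ways of giving its factors distinct logged transitions, of the products of the corresponding values of $g\ell$.

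\begin{lemma}\label{lem:operator}
For every $\delta>0$ there is an operator $\cD$, not depending on $M$, such that:
\begin{itemize}
\item[(a)] Its monomials have degrees between $1$ and a constant $n_1$. For each state, the absolute coefficients of the monomials touching it sum to at most $C$. All the absolute coefficients sum to at most $CN$.
\item[(b)] For every $M\in\cB_N^+$, we have $\E_M\Psi=0$, $\E_M\Psi^2\le N(\cV^*+\delta)$ and $\cD J(M)\ge\cV^*-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta'>0$. By Lemmas~\ref{lem:approx} and~\ref{lem:injective} and~\eqref{eq:holder}, for each $h\ge1$ there is a tree polynomial such that $U_{h,i}=X^\circ(s_{h,i},a_{h,i})$ satisfies $\|U_h-W_h\|_2\le\delta'$. Put $U_{0,i}=1$.

In~\eqref{eq:poly}, replace the sum over assignments by a sum over all labels $(s_v,a_v)$. Replace the factor of $v$ by $P_0(y_v|s_v,a_v)\,\partial_{s_v,a_v,y_v}$ if $t_v\ge1$, and by $\partial_{y_v}$ if $t_v=0$. This defines an operator $\cD_{y,a}$ that acts on the steps before $h$ and has score $X^\circ(y,a)$. Transitions with $P_0=0$ contribute to neither side, since $\ell$ vanishes on them. Set
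\[
\cD=\sum_{y\in\cS_1}V_0(y)\,\partial_y+\sum_{h=1}^H\ \sum_{y\in\cS_h,\,a}\partial_{y,a}\,\cD_{y,a}.
\]
For (a), fix the state of one vertex and sum over the other labels, moving outwards along the tree. Each edge contributes a bounded factor, by $\sum_yP_0(y|s,a)=1$, by~\eqref{eq:column}, and by the bound on the number of actions. Every monomial touches a state, and there are at most $HBN$ states.

Scores of operators acting on different steps multiply, so
\[
\Psi=\sum_{h=0}^H\sum_iU_{h,i}\,\Delta^0_{h,i}\,\ell_{h,i}.
\]
Let $\Xi=\sum_{h,i}\tW_{h,i}\Delta_{h,i}$. Given $\cF_h$, the step-$h$ terms of $\Psi$ and of $\Xi$ are centered and independent across trajectories. By~\eqref{eq:delta} and Lemma~\ref{lem:local}(d),
\[
\frac1N\E(\Psi-\Xi)^2=\sum_h\big\|U_h\Delta^0_h\ell_h-\tW_h\Delta_h\big\|_2^2\le H(2H\delta')^2+o(1).
\]
By~\eqref{eq:main}, $\E\Xi^2=N(\cV^*+o(1))$, and $\cV^*\le(H+1)B^2H^2$.

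Freeze the model $q$ at the action values of $M$. The estimator $\widehat J(\tW,q)$ is unbiased in every MDP, and by~\eqref{eq:dec} it equals $J(M)+\Xi/N$. Differentiating its expectation gives $\cD J(M)=\E[\Psi\,\Xi]/N$. Part (b) follows from Cauchy--Schwarz when $\delta'$ is small enough.
\end{proof}

\section{Proof: No estimator beats $\cV^*$}\label{app:lower}

Suppose that, for some $\delta_0>0$ and infinitely many $N$, an estimator $\widehat J$ has risk at most $(\cV^*-\delta_0)/N$ throughout $\cB_N$. By averaging and clipping, we may assume that it is non-randomized with values in $[0,H]$. Its bias $\mathsf b(M)=\E_M\widehat J-J(M)$ satisfies
\begin{equation}\label{eq:bias}
|\mathsf b(M)|\le CN^{-1/2}\quad\text{on }\cB_N.
\end{equation}
Take $\cD$ from Lemma~\ref{lem:operator} with $\delta=\delta_0/6$. For $M\in\cB_N^+$,
\begin{equation}\label{eq:drift}
\cD\mathsf b(M)=\E_M\big[(\widehat J-J)\Psi\big]-\cD J(M)
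\le\sqrt{(\cV^*-\delta_0)(\cV^*+\delta)}-\cV^*+\delta\le-\frac{\delta_0}4 .
\end{equation}
We show that~\eqref{eq:bias} and~\eqref{eq:drift} are incompatible. Set
\[
m=\lfloor N^{1-\beta}\rfloor,\qquad \alpha=N^{-(1-2\beta)/(4n_1)}.
\]

\paragraph{Step 1: size of a perturbation.}
Consider a kernel $K_0+\sum_jz_jg_jK_0$ built from elementary directions. Its \emph{load} $L$ is the maximum, over the states, of the sum of the $|z_j|$ of the directions touching that state. Its \emph{mass} is $Z=\sum_j|z_j|$. Let $E=\sum_j|z_jg_j|K_0$. The table of directions, (A2) and~\eqref{eq:column} give the following bounds.
\begin{itemize}
\item At step $0$, $E$ puts at most $CL/N$ on each state and at most $CZ/N$ in total.
\item At a later step, after summing over the starting pairs, $E$ puts at most $CL$ on each state and at most $CZ$ in total.
\item If all $z_j\ge0$, then $\sum_jz_jg_j\ge-CL$.
\end{itemize}
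Let $u(y)$ be the sum, over the paths ending at the state $y$, of the products of the transition weights of $K_0+E$, with no policy factors. For $E=0$, (A1) gives $u(y)\le Bd_0(y)\le B^2/N$. By induction on the layer and~\eqref{eq:column}, $E$ increases $u(y)$ by at most $CL/N$ when $L$ is bounded.

Hence, if $z_j\ge0$, $L\le C\alpha$ and $Z\le Cm\alpha$, the kernel is an MDP with $K\ge(1-\varepsilon)K_0$ and $d\le d_0+C\alpha/N\le2d_0$. Changing one step at a time bounds its total variation distance to $M_0$ by $CZ/N\le N^{-\beta}$. So it belongs to $\cB_N^+$.

Now add to such an MDP at most $n_1$ further directions, with complex coefficients $|z_l|\le1$. Let $E'$ be the corresponding absolute kernel. The complex law of a trajectory, under any policy, is dominated by the positive measure built from $K+E'$. The load is still bounded, so $u\le C/N$, and each step increases the mass of this positive measure by at most $C/N$. The complex law of the whole sample thus has total variation at most $(1+C/N)^N\le C$. Therefore $\mathsf b$, which is a polynomial in the $z_l$, is bounded by $C$ on the unit polydisc.

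\paragraph{Step 2: derivatives as differences.}
Fix an integer $R$ with $\alpha^R\le N^{-2}$ for all $N$. Choose numbers $c_0,\dots,c_R$ such that $\sum_jc_jj^t=\one\{t=1\}$ for $0\le t\le R$. If a polynomial $\phi$ in $n\le n_1$ variables is bounded by $C$ on the unit polydisc, then
\[
\alpha^{-n}\sum_{j\in\{0,\dots,R\}^n}c_{j_1}\cdots c_{j_n}\,\phi(\alpha j)=\partial_{z_1}\cdots\partial_{z_n}\phi(0)+O(\alpha^R).
\]
Indeed, its Taylor coefficients are bounded by $C$, and the left side annihilates every monomial of degree less than $n+R$ except $z_1\cdots z_n$.

Apply this to each monomial of $\cD$, with a separate variable for each factor. We obtain a signed measure on \emph{bumps}, meaning sums of at most $n_1$ directions with coefficients in $[0,R\alpha]$. It has total mass zero, because $\sum_jc_j=0$. By Lemma~\ref{lem:operator}(a), its total variation is at most $\kappa=CN\alpha^{-n_1}$, and the bumps touching a given state carry at most $C\alpha^{-n_1}$ of it.

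Add the same mass at the zero bump to its positive and negative parts, so that it becomes $\kappa(\nu_+-\nu_-)$ with probability measures $\nu_\pm$. A bump drawn from either law touches a given state with probability at most $C/N$. For every MDP $M$ as in Step 1, \eqref{eq:drift} gives
\begin{equation}\label{eq:step}
\E_{g\sim\nu_+}\mathsf b(K+gK_0)-\E_{g\sim\nu_-}\mathsf b(K+gK_0)=\frac{\cD\mathsf b(M)+O(1/N)}\kappa\le-\frac{\delta_0}{5\kappa}.
\end{equation}

\paragraph{Step 3: accumulating the bias.}
For $0\le j\le m$, let $M^{(j)}$ be obtained by adding to $M_0$ a total of $m$ independent bumps, $j$ from $\nu_+$ and $m-j$ from $\nu_-$. Let $e_j$ be the expectation of $\mathsf b(M^{(j)})\one\{M^{(j)}\in\cB_N^+\}$. By~\eqref{eq:bias}, $|e_j|\le CN^{-1/2}$.

Couple $M^{(j)}$ and $M^{(j+1)}$ so that they share $m-1$ bumps. The probability that some state is touched by at least $t$ shared bumps is at most $HBN(Cm/N)^t$. This is below $N^{-3}$ for a suitable constant $t$. Outside this event, the shared bumps, with or without one more, have load at most $C\alpha$ and mass at most $Cm\alpha$. Step 1 and~\eqref{eq:step} then apply conditionally on the shared bumps. Since $\kappa\le CN^{5/4}$, we get
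\[
e_{j+1}-e_j\le-\frac{\delta_0}{5\kappa}+O(N^{-3})\le-\frac{\delta_0}{6\kappa}.
\]
Summing over $j$,
\[
e_0-e_m\ge\frac{\delta_0\,m}{6\kappa}\ge\frac1CN^{-1/4-\beta/2}.
\]
As $\beta<1/2$, this contradicts $|e_j|\le CN^{-1/2}$ for large $N$. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{Proof: The example with two behavior policies}\label{app:example}

Assumptions (A1)--(A3) hold with $B$ depending on $H$, $x$ and $\lambda$. Here $\cV(w)=\frac14\|w_H\|_2^2$. A trajectory meets no other with probability tending to $e^{-\lambda H}$, independently of its actions. In that case $W=w^{\rm FIS}$ and $w^{\rm MIS}=w^{\rm BIS}$ along it.

Let the target be uniform, so that $\mu=1$. Keeping only the action sequences that use both actions equally often,
\[
\|w^{\rm FIS}_H\|_2^2\ge\binom H{H/2}\frac{4^{-H}}{(x(1-x))^{H/2}}\ge\frac{\theta^H}{H+1}.
\]
This is the bound on FIS in the first row. Restricting to trajectories that meet no other gives the third row.

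To bound $\cV^*$ in the first row, let $w=w^{\rm MIS}$. Under either logging policy, the one-step ratio has second moment $\theta^2$. Using $\E[1/(1+\mathrm{Bin}(n,1/S))]\le S/(n+1)$,
\[
\E\Big[\sum_iw_{h+1,i}^2\,\Big|\,\cF_h\Big]
=\theta^2\,\E\Big[\sum_{y:\,k(y)>0}\frac{\big(\sum_iI_{h,i}(y)w_{h,i}\big)^2}{k(y)}\,\Big|\,\cF_h\Big]
\le\theta^2\Big(\frac SN\sum_iw_{h,i}^2+\frac{(\sum_iw_{h,i})^2}{N-1}\Big).
\]
By~\eqref{eq:valid} and Lemma~\ref{lem:local}(b), $\E(\sum_iw_{h,i})^2=N^2+O(N)$. Hence $\|w_{h+1}\|_2^2\le\theta^2(\|w_h\|_2^2/\lambda+1)+o(1)$. If $\lambda\ge2\theta^2$, induction gives $\|w_H\|_2^2\le2\theta^2+o(1)$. Proposition~\ref{prop:gap} then yields $\cV^*\le\theta^2/2+o(1)$.

Finally, let the target be $\pi_+$. Recursion~\eqref{eq:rec} gives $W^{\pi_+}+W^{\pi_-}=2$, so $\cV^*\le1$. Under $\pi_-$, the one-step ratio has second moment $4\theta^2-3\ge\theta$. The trajectories of $\pi_-$ that meet no other therefore contribute at least $\frac18(\theta e^{-\lambda})^H-o(1)$ to $\cV(w^{\rm MIS})$. This is the second row. \qed

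\end{document}
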